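# Designing Transport Costs from Unlabeled Data: Limits of Distributionally-Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Frogner, Claici, Chien and Solomon tighten the guarantee of Wasserstein distributionally robust learning (DRL) by requiring the adversary to match the feature marginal of the data. We ask how much this constraint can achieve when the transport cost is designed optimally from all unlabeled information. We consider binary classification with $M$ hypotheses of bounded log loss, a known nonatomic feature marginal, and decision sets that contain the true distribution. We count the labels needed, in the worst case, to certify a risk within a small constant of the best hypothesis. Conventional DRL needs $e^{\Theta(M)}$ labels even with the best such cost. The constrained formulation also needs $e^{\Theta(M)}$ labels if the cost is a feature term plus a label term. With a suitable metric that couples features and labels, it needs only $O(M^2\log M)$. No cost designed without the observed labels brings this below $\Omega(M)$, although a union bound needs only $O(\log M)$. For $\ell_1$-bounded logistic regression at fixed accuracy, the separation is between polynomially and exponentially many labels in the dimension.

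## 1. Introduction

Distributionally robust learning trains a predictor against the worst distribution in a decision set. If that set contains the true distribution, the training objective is also a certificate, that is, an upper bound on the true risk. The usual decision set is a Wasserstein ball around the labeled sample. A ball large enough to contain the truth is often so large that the certificate says nothing.

Frogner et al. (2021) remove from the ball every distribution whose feature marginal disagrees with the unlabeled data, or whose label frequencies are implausible. Their experiments show much better certificates. Unlabeled data could also be used in a more familiar way, to learn the transport cost. This raises two questions. Does the marginal constraint accomplish anything that a well-chosen cost could not? And how good can the certificate be when both devices are used?

In this paper, we answer both questions for finite hypothesis classes. The cost may depend in any way on the feature marginal, the hypotheses, and the features of the labeled examples. Only the observed labels are withheld from its designer. We show that the marginal constraint lowers the worst-case number of labels from exponential to polynomial in the number of hypotheses. This gain requires a cost in which features and labels interact. We also show that polynomially many labels are necessary, so the method stays exponentially behind a union bound.

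The upper bound comes from a transport problem whose solution carries out approximate empirical risk minimization. The lower bounds all come from one example, in which the label is one of $M$ independent binary features.

## 2. Background

### 2.1 Notation

Throughout, $\mathcal X$ is a compact metric space, $\mathcal Y=\{-1,+1\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The marginals of a distribution $Q$ on $\mathcal Z$ are $Q_{\mathcal X}$ and $Q_{\mathcal Y}$. We write $[M]=\{1,\dots,M\}$. Logarithms are natural.

### 2.2 Statistical learning

The learner receives independent examples $z_i=(x_i,y_i)$, $i\in[n]$, from a distribution $P$. Their empirical distribution is $\hat P$. We model plentiful unlabeled data by assuming that $P_{\mathcal X}$ is known exactly.

A hypothesis is a Borel conditional distribution $h(y\mid x)$. Its loss is $\ell_h(z)$, and its risk under $Q$ is $R_Q(h)=\mathbf E_Q\,\ell_h$. The log loss is $\ell_h(x,y)=-\log h(y\mid x)$. The uniform prediction has log loss $\log 2$, so a guarantee of $\log2$ is vacuous.

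### 2.3 Distributional robustness

A **cost** is any bounded Borel function $c:\mathcal Z\times\mathcal Z\to[0,\infty)$. The least expected cost of a coupling of $Q$ and $\hat P$ is $W_c(Q,\hat P)$. A cost is **separable** if it has the form $c_{\mathcal X}(x,x')+c_{\mathcal Y}(y,y')$, as in the experiments of Frogner et al. We compare two decision sets:

- The **conventional ball** consists of all $Q$ with $W_c(Q,\hat P)\le\varepsilon$.
- The **constrained set** consists of those $Q$ in the ball that have $Q_{\mathcal X}=P_{\mathcal X}$ and whose label probabilities lie in given intervals.

A decision set $\mathcal P$ is **valid** if $P\in\mathcal P$. Its **certificate** for a hypothesis class $\mathcal H$ is
$$\inf_{h\in\mathcal H}\ \sup_{Q\in\mathcal P}R_Q(h).$$

### 2.4 Related work

Wasserstein DRL was developed by Shafieezadeh-Abadeh et al. (2015) and Mohajerin Esfahani and Kuhn (2018), among others. Blanchet and Kang (2017) use unlabeled data to restrict the support of the adversary. Frogner et al. (2021) fix the whole marginal and prove strong duality. They establish the size of the resulting improvement experimentally.

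For a fixed metric, the radius needed for validity is governed by the convergence of empirical measures, which is slow in high dimension (Fournier and Guillin, 2015; Weed and Bach, 2019). Such results bound a radius rather than a certificate, and they leave open the use of a better cost. Another line of work obtains guarantees from smaller balls that need not contain $P$ (Blanchet et al., 2019; Gao, 2023). Our lower bounds concern valid sets and do not apply to those guarantees.

Blanchet et al. (2017) and Ohnemus et al. (2025) fit the cost to labeled data. The latter pose the problem of minimizing the certificate over costs subject to validity. Schuurmans and Patrinos (2023) shape a decision set around the loss of a preliminary solution. Our construction produces a set of similar shape, but the transport problem itself finds the solution. We know of no earlier published lower bound on the certificate that holds for all costs.

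## 3. Distributionally-robust learning with a designed cost

### 3.1 Problem formulation

If the designer of the cost could read the labels, the question would be empty. One could learn a good hypothesis $h$ by another method and set $c(z,z')=|\ell_h(z)-\ell_h(z')|$. We therefore allow everything except this.

**Definition 1 (Label-blind cost).** A cost is *label-blind* if it is chosen using only $P_{\mathcal X}$, the hypotheses, the loss, the features $x_1,\dots,x_n$, and independent randomness.

Such a cost may depend arbitrarily on its two label arguments. It is only the choice of the function $c$ that cannot use $y_1,\dots,y_n$.

**Definition 2 (Label complexity).** Fix a kind of decision set and a kind of cost. The *label complexity* is the least $n$ with the following property. For every $\mathcal X$, every nonatomic $P_{\mathcal X}$, and every class $\mathcal H$ of $M$ hypotheses with log loss at most $5$, there is a label-blind cost such that, for every $P$ with marginal $P_{\mathcal X}$, with probability at least $0.99$ some valid decision set has certificate at most $\min_{h\in\mathcal H}R_P(h)+0.01$.

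This definition lets an oracle choose the radius and the label intervals. Our polynomial upper bound does not need the oracle.

**Theorem 1 (Label complexity).** *As $M\to\infty$, the label complexities are as follows.*

| | Separable costs | All costs |
|---|---|---|
| Conventional ball | $e^{\Theta(M)}$ | $e^{\Theta(M)}$ |
| Constrained set | $e^{\Theta(M)}$ | between $\Omega(M)$ and $O(M^2\log M)$ |

For comparison, consider the set $\{Q:\max_{h\in\mathcal H}|R_Q(h)-R_{\hat P}(h)|\le\varepsilon\}$. By Hoeffding's inequality and a union bound, it achieves the same guarantee with $O(\log M)$ labels. The lower bounds therefore come from the use of transport, and not from validity alone.

Theorem 1 is derived in Appendix C from the next two results.

### 3.2 An example that is hard for every cost

Let $P_{\mathcal X}$ be uniform on $\mathcal X=\{-1,+1\}^M\times[0,1]$, and write $x^k$ for the $k$-th coordinate of $x$. The last coordinate serves only to remove atoms. For $k\in[M]$, let $P_k$ be the distribution with this marginal and with label $y=x^k$. Given features $x_1,\dots,x_n$, let $\hat P_k$ be the empirical distribution of the points $z_{i,k}=(x_i,x_i^k)$.

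We give the learner every advantage. It may use any Borel hypothesis. It knows the exact label probabilities, and it uses the smallest valid radius $W_c(P_k,\hat P_k)$. Let $V_k^{\rm ball}$ and $V_k^{\rm con}$ be the resulting log-loss certificates of the conventional ball and the constrained set.

**Theorem 2 (Lower bounds).** *Let $M\ge2$, $n\ge1$ and $\rho=\sqrt{2\log(2n)/M}$. In the example above, the following hold for all $x_1,\dots,x_n$.*

*(a) For every cost,*
$$\frac1M\sum_{k}V_k^{\rm ball}\ge\frac1{16}-\frac\rho2 .$$

*(b) For every separable cost,*
$$\frac1M\sum_{k}V_k^{\rm con}\ge\frac14-\frac\rho4 .$$

*(c) For every cost,*
$$\frac1M\sum_{k}V_k^{\rm con}\ge\log2-\frac{4n}M\log\Big(e+\frac{eM}{4n}\Big).$$

In particular, when $n=o(M)$ the average certificate is asymptotically vacuous for every cost.

The proof is in Appendix A, and each part has its own mechanism. In (a), a ball that can reach $P_{k'}$ offers cheap routes to points labeled by $x^{k'}$. The adversary reuses those routes when the truth is $P_k$. In (b), the cheapest way to move the features does not depend on the labels, so it carries little information about a typical coordinate. In (c), duality turns any certificate into a weighted nearest-prototype predictor. Such predictors produce too few label patterns.

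### 3.3 What the marginal constraint makes possible

**Theorem 3 (Polynomially many labels suffice).** *There is an absolute constant $C_0$ with the following property. Let $P_{\mathcal X}$ be nonatomic, let $h_1,\dots,h_M$ have Borel losses $\ell_1,\dots,\ell_M:\mathcal Z\to[0,1]$, and let $\eta,\delta\in(0,\frac12)$. Suppose that*
$$n\ge \frac{C_0M^2}{\eta^4\delta}\log\frac{M}{\eta\delta}.$$
*Then there are a randomized label-blind metric $c$, inducing the topology of $\mathcal Z$, and a radius $\hat\varepsilon$, determined by the construction and the labeled sample, such that the following holds. For every $P$ with feature marginal $P_{\mathcal X}$, with probability at least $1-\delta$, we have $W_c(P,\hat P)\le\hat\varepsilon$ and*
$$\min_k\ \sup\big\{R_Q(h_k):Q_{\mathcal X}=P_{\mathcal X},\ W_c(Q,\hat P)\le\hat\varepsilon\big\}\ \le\ \min_kR_P(h_k)+\eta .$$

The theorem makes no assumption on the conditional distribution of the labels, and it needs no label intervals. Adding intervals that contain the true label probabilities preserves the conclusion.

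## 4. Construction and analysis

Most labeled examples are arranged along a line, which we call the chain. Most of the feature mass is transported to the chain with a common shift, and that shift decides which hypothesis's loss is charged. The remaining examples vote on the hypotheses. The winning vote frees a small amount of mass, which sets the dual prices along the whole chain and so determines the shift.

### 4.1 The cost

It suffices to prove Theorem 3 with error $7\eta$ and failure probability $3\delta$, where $\eta=1/L$ for an integer $L\ge3$.

**Tests.** A test is a pair $(k,r)\in[M]\times\{0,\dots,L+1\}$. It asks whether the risk of $h_k$ is below approximately $r\eta$. There are $J=M(L+2)$ tests. Number them $(k_j,r_j)$, $j\in[J]$, so that $r_j$ is nonincreasing in $j$. Put
$$\Gamma=\log\frac{2J}\delta,\qquad s=\Big\lceil\frac{J\Gamma}{\eta\delta}\Big\rceil,\qquad T=n-Js,\qquad\Lambda=2JT .$$
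For large enough $C_0$, the assumption on $n$ gives $n\ge J(s+1)/\eta$. Draw independent standard exponential variables $\xi_j$ and define the thresholds
$$b_j=s\eta\,\big(r_j+\min\{\xi_j/\Gamma,1\}\big).$$
They satisfy $\sum_jb_j\le Js(\frac12+\frac32\eta)\le Js$.

**Labeled examples.** The examples with indices $t\in[T]$ form the chain. The others are voters, divided into $J$ groups of size $s$. Each voter $i$ receives an independent uniform number $\omega_i\in[0,1]$. A voter $i$ in group $j$ *objects* if $\ell_{k_j}(z_i)>\omega_i$.

**Feature space.** Since $P_{\mathcal X}$ is nonatomic, we can partition $\mathcal X$ into Borel sets of three kinds:

- sets $A_1,\dots,A_{T-J}$, each of mass $1/n$;
- sets $B_1,\dots,B_J$, where $B_j$ has mass $b_j/n$;
- a remainder $G$.

The union $A=\bigcup_uA_u$ has mass $1-J(s+1)/n\ge1-\eta$.

**A signed cost.** Define the cost $C$ of sending $z=(x,y)$ to a labeled example by the following table.

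| | To chain point $t$ | To a voter |
|---|---|---|
| $x\in A_u$ | $(t-u)^2+\ell_{k_{t-u}}(z)$ | $\Lambda$ |
| $x\in B_j$ | $-2j(T-t)$ | $-\Lambda$ for an objector in group $j$, and $0$ otherwise |
| $x\in G$ | $0$ | $0$ |

The term $\ell_{k_{t-u}}$ is omitted unless $1\le t-u\le J$.

Whether a voter objects is a function of the point $(x_i,y_i)$. So the table defines $C(z,w)$ for each of the $2n$ candidate points $w=(x_i,\pm1)$ before any label is seen. We write $W_C$ for the optimal transport value under $C$.

### 4.2 The performance guarantee

Let $N_j$ be the number of objectors in group $j$. Test $j$ *passes* if $b_j>N_j$. Tests with $r_j=L+1$ always pass. Let $j_*$ be the largest passing index, let $k_*=k_{j_*}$, and let $R_*=\min_kR_P(h_k)$. The next three lemmas are proved in Appendix B.

**Lemma 1 (The winner).** *With probability at least $1-3\delta$,*
$$b_{j_*}-N_{j_*}\ge J\qquad\text{and}\qquad R_P(h_{k_*})-\eta\le N_{j_*}/s\le R_*+3\eta .$$

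**Lemma 2 (Transport evaluates the winner).** *If $b_{j_*}-N_{j_*}\ge J$, there is a number $D$, determined by the construction and the sample, such that*
$$W_C(Q,\hat P)=D+\mathbf E_Q\big[\ell_{k_*}(X,Y)\,\mathbf 1_A(X)\big]\qquad\text{whenever }Q_{\mathcal X}=P_{\mathcal X}.$$

**Lemma 3 (From a signed cost to a metric).** *Let $P_{\mathcal X}$ be nonatomic, let $F\subset\mathcal Z$ be finite, and let $C:\mathcal Z\times F\to\mathbb R$ be bounded and Borel. For every $\eta>0$ there are a constant $K$ and a metric $c$ inducing the topology of $\mathcal Z$ such that*
$$|W_c(Q,\nu)-K-W_C(Q,\nu)|\le\eta$$
*for all $Q$ with $Q_{\mathcal X}=P_{\mathcal X}$ and all distributions $\nu$ on $F$.*

*Proof of Theorem 3.* The $2n$ candidate points are almost surely distinct. Apply Lemma 3 to them, which gives a label-blind metric $c$. Set
$$\hat\varepsilon=K+D+N_{j_*}/s+2\eta .$$
On the event of Lemma 1, Lemmas 2 and 3 give
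$$W_c(P,\hat P)\le K+D+R_P(h_{k_*})+\eta\le\hat\varepsilon .$$
If $Q_{\mathcal X}=P_{\mathcal X}$ and $W_c(Q,\hat P)\le\hat\varepsilon$, the same lemmas give $\mathbf E_Q[\ell_{k_*}\mathbf 1_A]\le N_{j_*}/s+3\eta$. Since $P_{\mathcal X}(A)\ge1-\eta$,
$$R_Q(h_{k_*})\le N_{j_*}/s+4\eta\le R_*+7\eta.\qquad\blacksquare$$

The marginal constraint enters through Lemma 2. It fixes the masses of the sets $B_j$, which lets them serve as thresholds in a vote. An unconstrained adversary could change those masses.

## 5. Application: Logistic regression

Consider features in a compact subset of $[-1,1]^d$. Take the log loss and the hypotheses
$$h_\theta(y\mid x)=\big(1+e^{-y\langle\theta,x\rangle}\big)^{-1},\qquad\|\theta\|_1\le\tau .$$

**Corollary 1.** *Fix $\tau\ge4$ and $\eta,\delta\in(0,0.01]$. Consider the task of producing, with probability at least $1-\delta$, a valid decision set whose certificate is within $\eta$ of $\min_\theta R_P(h_\theta)$.*

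*(a) For every known nonatomic $P_{\mathcal X}$, the constrained set with a label-blind metric accomplishes this for every $P$ with that marginal, using $d^{O(\tau^2/\eta^2)}$ labels as $d\to\infty$.*

*(b) There is a nonatomic $P_{\mathcal X}$ for which accomplishing this for every such $P$ requires $e^{\Omega(d)}$ labels, both for the conventional ball with any label-blind cost and for the constrained set with any separable label-blind cost.*

*Proof.* For (a) we use Maurey's sampling argument (Pisier, 1981). Each $\theta$ is the mean of a distribution on $\{0,\pm\tau e_1,\dots,\pm\tau e_d\}$. The average $\theta'$ of $m$ independent draws from it satisfies $\mathbf E\langle\theta-\theta',x\rangle^2\le\tau^2/m$ for every $x$.

Take $m=\lceil4\tau^2/\eta^2\rceil$. The loss is $1$-Lipschitz in $\langle\theta,x\rangle$. Hence, for every $P$, one of the at most $(2d+1)^m$ possible averages has risk within $\eta/2$ of the optimum. Apply Theorem 3 to these hypotheses, with losses divided by $\tau+1$ and accuracy $\eta/(2\tau+2)$.

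For (b), use the example of Section 3.2 with $M=d-1$. The hypothesis $\theta=4e_k$ has risk below $0.019$ under $P_k$, so the lower-bound argument of Appendix C applies. $\blacksquare$

## 6. Conclusion

For valid decision sets and label-blind costs, fixing the feature marginal is exponentially more powerful in the worst case than choosing the cost. Separable costs cannot realize this gain. Even with the best cost, the constrained formulation needs exponentially more labels than a union bound.

Our metric is an existence result and is not meant for practical use. It relies on exact knowledge of $P_{\mathcal X}$ and is tailored to the features of the labeled sample. We have not determined the exact polynomial between $M$ and $M^2\log M$. We also do not know whether polynomially many labels suffice for logistic regression when $\|\theta\|_1$ grows with the dimension.

## Appendix A. Proof of the lower bounds

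A coupling of $Q$ with an empirical distribution on $n$ points is a decomposition $Q=\frac1n\sum_i\nu_i$ into probability measures, where $\nu_i$ is sent to the $i$-th point. The tuples of densities $(d\nu_i/dQ)_i$ form a weak-\* compact subset of $L^\infty(Q)^n$. Optimal couplings therefore exist for all bounded Borel costs.

### A.1 Two lemmas

The first is the standard level-one inequality (see O'Donnell, 2014).

**Lemma 4.** *If the law of $S\in\{-1,+1\}^M$ has density at most $2n$ with respect to the uniform distribution, then $\frac1M\sum_k|\mathbf ES^k|\le\rho$.*

*Proof.* Let $v=\mathbf ES$. By Jensen's inequality and $\cosh t\le e^{t^2/2}$,
$$\|v\|_2^2\le\log\mathbf Ee^{\langle v,S\rangle}\le\log(2n)+\|v\|_2^2/2 .$$
Thus $\|v\|_2^2\le2\log(2n)$. Now apply Cauchy–Schwarz. $\blacksquare$

Let $E_k=\{(x,y):y\ne x^k\}$.

**Lemma 5.** *Suppose a decision set contains $P_k$ and a distribution $Q$ whose restriction to $E_k$ has feature marginal at most $P_{\mathcal X}$. Then its log-loss certificate is at least $Q(E_k)/2$.*

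*Proof.* Given $h$, put $e(x)=h(-x^k\mid x)$. Since $-\log t\ge1-t$,
$$R_{P_k}(h)\ge\int e\,dP_{\mathcal X},\qquad R_Q(h)\ge\int_{E_k}(1-e)\,dQ\ge Q(E_k)-\int e\,dP_{\mathcal X}.$$
The two risks sum to at least $Q(E_k)$. $\blacksquare$

### A.2 Proof of Theorem 2(a)

For each $k$, take an optimal decomposition $P_k=\frac1n\sum_i\nu_{k,i}$ for $W_c(P_k,\hat P_k)$. Let $\gamma_{k,i}=\int c(z,z_{i,k})\,d\nu_{k,i}(z)$. Write $k'\prec_ik$ if $z_{i,k'}=z_{i,k}$ and $(\gamma_{k',i},k')$ strictly precedes $(\gamma_{k,i},k)$ in lexicographic order. Define
$$Q_k=\frac1{nM}\sum_{i=1}^n\Big(\sum_{k'\prec_ik}\nu_{k',i}+\sum_{k'\not\prec_ik}\nu_{k,i}\Big).$$
Send the $i$-th summand to $z_{i,k}$. Each measure in that summand has cost at most $\gamma_{k,i}$. So $W_c(Q_k,\hat P_k)\le W_c(P_k,\hat P_k)$, and $Q_k$ lies in the ball.

Since $\nu_{k,i}(E_k)=0$, the restriction of $Q_k$ to $E_k$ is at most $\frac1M\sum_{k'}P_{k'}$. This measure has feature marginal $P_{\mathcal X}$. Lemma 5 gives $V_k^{\rm ball}\ge Q_k(E_k)/2$.

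Let $S=(yx^1,\dots,yx^M)$, so that $\nu(E_k)=(1-\mathbf E_\nu S^k)/2$ for any distribution $\nu$. Under $P_{k'}$ the vector $S$ has density at most $2$. Since $\nu_{k',i}\le nP_{k'}$, Lemma 4 applies to each $\nu_{k',i}$.

For fixed $i$, the sign $x_i^k$ splits $[M]$ into two classes, each totally ordered by $\prec_i$. There are therefore at least $M^2/4-M/2$ pairs with $k'\prec_ik$. It follows that
$$\frac1M\sum_kQ_k(E_k)=\frac1{nM^2}\sum_i\sum_{(k',k):\,k'\prec_ik}\frac{1-\mathbf E_{\nu_{k',i}}S^k}2\ \ge\ \frac18-\frac1{4M}-\frac\rho2 .$$
Finally $1/(4M)\le\rho/2$, which proves the claim. $\blacksquare$

### A.3 Proof of Theorem 2(b)

Take a decomposition $P_{\mathcal X}=\frac1n\sum_i\mu_i$ that is optimal for transporting $P_{\mathcal X}$ to $x_1,\dots,x_n$ under $c_{\mathcal X}$. It does not depend on $k$.

For each $k$, take a $c_{\mathcal Y}$-optimal coupling of the uniform label distribution with the label marginal of $\hat P_k$. Let $\sigma_k(\cdot\mid y')$ be the conditional law of the first label given the second. Put
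$$Q_k=\frac1n\sum_i\mu_i\otimes\sigma_k(\cdot\mid x_i^k).$$
This distribution has the same two marginals as $P_k$. The displayed decomposition minimizes both terms of the cost among all distributions with those marginals. Hence $Q_k$ lies in the constrained set.

Each summand is a product measure, so
$$|\mathbf E_{Q_k}[yx^k]|\le\frac1n\sum_i|\mathbf E_{\mu_i}x^k| .$$
Since $\mu_i\le nP_{\mathcal X}$, Lemma 4 gives $\frac1M\sum_kQ_k(E_k)\ge(1-\rho)/2$. Lemma 5 completes the proof. $\blacksquare$

### A.4 Proof of Theorem 2(c)

**Lemma 6 (A certificate yields a prototype predictor).** *Let $V$ be the log-loss certificate, over all Borel hypotheses, of a valid constrained set with exact label probabilities. For every $\gamma>0$ there are $\alpha>0$, $\beta\in\mathbb R^n$ and $\lambda\in\mathbb R^{\mathcal Y}$ such that the hypothesis*
$$q(y\mid x)\propto e^{-f(x,y)},\qquad f(x,y)=\lambda_y+\min_i\big\{\alpha c((x,y),z_i)+\beta_i\big\},$$
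*satisfies $R_P(q)\le V+\gamma$.*

*Proof.* Choose $h$ whose worst-case risk is less than $V+\gamma$. Mixing it slightly with the uniform prediction, we may assume that $\ell_h$ is bounded. Its worst-case risk then equals
$$\inf_{\alpha\ge0,\beta,\lambda}\Big\{\alpha\varepsilon+\frac1n\sum_i\beta_i+\mathbf E_P\lambda_Y+\mathbf E_{P_{\mathcal X}}\max_y\big[\ell_h(X,y)-f(X,y)\big]\Big\}.\tag{1}$$

This is the dual formula of Frogner et al. (2021). We check it for bounded Borel data. Describe a transport plan by the conditional probabilities $\varphi_{y,i}(x)$ of label $y$ and destination $i$. These form a convex, weak-\* compact subset of $L^\infty(P_{\mathcal X})^{2n}$. Attach multipliers $\alpha,\beta,\lambda$ to the constraints on cost, destinations and labels. The Lagrangian is affine and continuous in each argument, so the minimax theorem of Sion (1958) applies. Pointwise maximization over $\varphi$ gives (1).

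Choose multipliers at which the expression in (1) is below $V+\gamma$. By continuity we may take $\alpha>0$. Validity gives a coupling of $P$ and $\hat P$ with cost at most $\varepsilon$. Integrating the definition of $f$ against it gives
$$\mathbf E_Pf\le\alpha\varepsilon+\frac1n\sum_i\beta_i+\mathbf E_P\lambda_Y .$$
Also,
$$\max_y[\ell_h(x,y)-f(x,y)]=\log\max_y\frac{e^{-f(x,y)}}{h(y\mid x)}\ge\log\sum_ye^{-f(x,y)} .$$
So the expression in (1) is at least $\mathbf E_P\big[f(X,Y)+\log\sum_ye^{-f(X,y)}\big]=R_P(q)$. $\blacksquare$

The next count is familiar from tropical hyperplane arrangements (Develin and Sturmfels, 2004; Dochtermann et al., 2012). We include a proof that handles ties.

**Lemma 7.** *Fix $p^1,\dots,p^M\in(\mathbb R\cup\{+\infty\})^m$, each with a finite entry. For $v\in\mathbb R^m$, let $a_k(v)$ be the smallest index $a$ minimizing $v_a+p_a^k$. Then $(a_1(v),\dots,a_M(v))$ takes at most $\binom{M+m-1}{M}$ values.*

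*Proof.* It suffices to show that the sequence is determined by its multiset of entries. Suppose $v$ and $v'$ give sequences $(a_k)$ and $(a'_k)$ with the same multiset. Summing the inequalities
$$v_{a_k}+p^k_{a_k}\le v_{a'_k}+p^k_{a'_k}$$
gives $\sum_kp^k_{a_k}\le\sum_kp^k_{a'_k}$. Using $v'$ gives the reverse inequality. So every displayed inequality is an equality, and the tie-breaking rule forces $a_k\le a'_k$. By symmetry, $a_k=a'_k$. $\blacksquare$

*Proof of Theorem 2(c).* Apply Lemma 6 to each $P_k$. This gives parameters $\alpha_k,\beta^k,\lambda^k$, functions $f_k$ and hypotheses $q_k$. Draw independent standard Gumbel variables $\zeta^k_y$ and set
$$\hat y_k(x)=\arg\min_y\{f_k(x,y)-\zeta^k_y\}.$$
By the Gumbel-max identity, for fixed $x$ these labels are independent with laws $q_k(\cdot\mid x)$.

Consider the $m=4n$ triples $a=(y,i,y')$, and define
$$v_a(x)=c\big((x,y),(x_i,y')\big),\qquad p_a^k=\begin{cases}(\beta_i^k+\lambda^k_y-\zeta^k_y)/\alpha_k&\text{if }y'=x_i^k,\\+\infty&\text{otherwise.}\end{cases}$$
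Breaking ties as in Lemma 7, $\hat y_k(x)$ is the first component of $a_k(v(x))$. The vector $v(x)$ does not depend on $k$, and the vectors $p^k$ do not depend on $x$. Therefore, for fixed $\zeta$, the sequence $(\hat y_k(x))_k$ takes at most $\binom{M+4n}{4n}$ values as $x$ varies.

Now draw $X\sim P_{\mathcal X}$ independently of $\zeta$. Its first $M$ coordinates are uniform, so
$$\mathbf E\prod_kq_k(X^k\mid X)=\Pr\big[\hat y_k(X)=X^k\text{ for all }k\big]\le2^{-M}\binom{M+4n}{4n}.$$
By Jensen's inequality,
$$\sum_k(V_k^{\rm con}+\gamma)\ge\sum_kR_{P_k}(q_k)\ge M\log2-\log\binom{M+4n}{4n}.$$
Let $\gamma\to0$ and use $\binom ab\le(ea/b)^b$. $\blacksquare$

## Appendix B. Proofs for the construction

### B.1 Proof of Lemma 1

The count $N_j$ is binomial with parameters $s$ and $R_P(h_{k_j})$. Since $s\eta^2\ge\Gamma$, Hoeffding's inequality gives, with probability at least $1-\delta$,
$$|N_j/s-R_P(h_{k_j})|\le\eta\quad\text{for all }j.\tag{2}$$

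Let $k^\circ$ minimize the risk. Let $r^\circ$ be the least integer with $r^\circ\eta>\min\{R_*+\eta,1\}$. Then $r^\circ\le L+1$ and $r^\circ\eta\le R_*+2\eta$. Under (2), the test $(k^\circ,r^\circ)$ passes. By the ordering of the tests, $r_{j_*}\le r^\circ$. Hence
$$N_{j_*}/s<b_{j_*}/s\le(r^\circ+1)\eta\le R_*+3\eta .$$
The lower bound on $N_{j_*}/s$ is part of (2).

For the margin we use the memorylessness of exponential noise, as in Kalai and Vempala (2005). Let $S_j=s\eta(r_j+\xi_j/\Gamma)-N_j$. With probability at least $1-Je^{-\Gamma}\ge1-\delta$, we have $S_j=b_j-N_j$ for all $j$.

Given the counts, the $S_j$ are independent shifted exponential variables with scale $s\eta/\Gamma\ge J/\delta$. Conditionally on the counts, it follows that
$$\Pr[0<S_j<J]\le\delta\Pr[S_j>0].$$
Multiply by $\Pr[S_{j'}\le0\text{ for all }j'>j]$ and sum over $j$. This shows that the last positive $S_j$ is below $J$ with probability at most $\delta$. A union bound over the three failure events finishes the proof. $\blacksquare$

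### B.2 Proof of Lemma 2

Define potentials $f$ on features and $g$ on labeled examples by
$$f(x)=\begin{cases}2j_*(T-u)-j_*^2&x\in A_u,\\-\Lambda&x\in B_j\text{ and test }j\text{ fails},\\0&\text{otherwise,}\end{cases}$$
$$g(i)=\begin{cases}-2j_*(T-t)&i\text{ is chain point }t,\\-\Lambda&i\text{ objects in the group of a passing test},\\0&\text{otherwise.}\end{cases}$$
Note that $g\le0$. Let $D=\int f\,dP_{\mathcal X}+\frac1n\sum_ig(i)$, and define the slack
$$\Delta(z,i)=C(z,z_i)-f(x)-g(i)-\ell_{k_*}(z)\mathbf 1_A(x).$$
If $Q_{\mathcal X}=P_{\mathcal X}$, every coupling of $Q$ and $\hat P$ has cost $D+\mathbf E_Q[\ell_{k_*}\mathbf 1_A]+\mathbf E\Delta$. It remains to show that $\Delta\ge0$ and that some coupling has $\Delta=0$.

*The slack is nonnegative.*

- From $A_u$ to chain point $t$, it equals $(t-u-j_*)^2+\ell_{k_{t-u}}(z)-\ell_{k_*}(z)$. This is zero if $t=u+j_*$. Otherwise the square is at least $1$, so the slack is nonnegative.
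- From $A_u$ to a voter, it is at least $\Lambda-2j_*(T-u)+j_*^2-1\ge0$.
- From a passing $B_j$, it equals $2(j_*-j)(T-t)$ at chain point $t$, which is nonnegative because $j\le j_*$. It is zero at objectors in group $j$, and it is $-g(i)\ge0$ at other voters.
- From a failing $B_j$, it equals $\Lambda+2(j_*-j)(T-t)\ge0$ at chain point $t$. It is zero at objectors in group $j$, and it is $\Lambda-g(i)\ge0$ at other voters.
- From $G$, it equals $-g(i)\ge0$.

*A coupling with zero slack.*

1. Send each $A_u$ to chain point $u+j_*$. This leaves exactly $J$ chain points empty.
2. From each $B_j$, send mass $\min\{b_j,N_j\}/n$ evenly to the objectors in group $j$. This exhausts every failing $B_j$ and fills every objector of a passing test.
3. Fill the empty chain points from $B_{j_*}$. This is possible because $b_{j_*}-N_{j_*}\ge J$.
4. The unused mass lies in $G$ and in passing sets $B_j$. The unused capacity belongs to voters with $g=0$. The two totals are equal, so couple them arbitrarily.

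Every pair used has $\Delta=0$, whatever the label of $z$. $\blacksquare$

### B.3 Proof of Lemma 3

We use a variant of the Fréchet embedding. Take $H>0$ with $|C|\le H$, and put $K=3H$. Let $\mu$ be the product of $P_{\mathcal X}$ with counting measure on $\mathcal Y$. Then $\mu$ is nonatomic, and $Q\le\mu$ whenever $Q_{\mathcal X}=P_{\mathcal X}$.

Continuous functions are dense in $L^1(\mu)$. So there are continuous $\phi_w:\mathcal Z\to[2H,4H]$, for $w\in F$, with
$$\sum_{w\in F}\int|\phi_w-K-C(\cdot,w)|\,d\mu\le\eta/3 .$$
Let $d_0\le1$ be a metric for the topology of $\mathcal Z$. Choose $r>0$ so small that distinct points of $F$ are more than $r$ apart and the $r$-neighborhood $U$ of $F$ has $\mu(U)\le\eta/(12H)$. Define
$$\psi_w(z)=\phi_w(z)\min\{1,d_0(z,w)/r\},\qquad c(z,z')=\max_{w\in F}|\psi_w(z)-\psi_w(z')|+\frac\eta3\,d_0(z,z').$$
This is a continuous metric that dominates a multiple of $d_0$. It therefore induces the same topology.

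Consider the maximum in $c(z,w)$ for $w\in F$. If $z\notin U$, the term indexed by $w$ equals $\phi_w(z)\ge2H$. Every other term is a difference of two numbers in $[2H,4H]$. The maximum is therefore $\phi_w(z)$. If $z\in U$, the maximum differs from $\phi_w(z)$ by at most $4H$.

Thus every coupling $\pi$ of $Q$ and $\nu$ satisfies
$$\int|c-K-C|\,d\pi\le\frac\eta3+4H\mu(U)+\frac\eta3\le\eta.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 1

**Lower bounds.** Use the example of Section 3.2 with $h_k(y\mid x)=(1+e^{-4yx^k})^{-1}$. These hypotheses have log loss below $5$, and $R_{P_k}(h_k)=\log(1+e^{-4})<0.019$.

Suppose $n$ labels suffice. The features and the label-blind cost have the same joint law under every $P_k$. Some realization of them therefore succeeds for at least $99\%$ of the indices $k$.

Let $V_k$ denote $V_k^{\rm ball}$ or $V_k^{\rm con}$, as appropriate. It is at most the certificate of any valid set of that kind, and it is always at most $\log2$. For this realization,
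$$\frac1M\sum_kV_k\le0.029+0.01\log2<0.04 .$$
Parts (a) and (b) of Theorem 2 then force $\log(2n)\ge M/1000$ in the three exponential cases. Part (c) forces $n\ge M/20$ in the remaining case.

**Upper bounds.** The polynomial bound is Theorem 3, applied to the losses divided by $5$.

For the exponential bounds, rescale the losses to $[0,1]$ and fix a small constant $\eta$. Partition $\mathcal X$ according to the values $\lfloor\ell_k(x,y)/\eta\rfloor$, for $k\in[M]$ and $y\in\mathcal Y$. There are $m\le(1+1/\eta)^{2M}$ cells. Use the separable cost
$$c(z,z')=\mathbf 1[x\text{ and }x'\text{ lie in different cells}]+\mathbf 1[y\ne y'].$$
Then $|\ell_k(z)-\ell_k(z')|\le\eta+c(z,z')$. With $\varepsilon=W_c(P,\hat P)$, every $Q$ in the ball therefore satisfies
$$R_Q(h_k)\le R_P(h_k)+2\eta+2\varepsilon .$$
The radius is at most twice the total variation distance between $P$ and $\hat P$ on the $2m$ pairs of a cell and a label. Hence $\mathbf E\varepsilon\le\sqrt{2m/n}$. By Markov's inequality, $e^{O(M)}$ labels suffice. The same bound holds for the constrained set, which is smaller. $\blacksquare$
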